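# Two-Agent Coding Markets: Semialgebraic Universality, Irrationality, and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the capacity allocation market with two source-sink pairs when the nodes of the network may code across the two sessions. Its feasible utilities form the Shannon capacity region of a two-unicast network. Without coding the feasible region is a polygon, and Chakrabarty, Devanur and Vazirani proved that the equilibrium is rational.

We show that with coding, the graph of every Lipschitz convex function on $[0,1]$ that is semialgebraic over $\mathbf Q$ is, up to an invertible affine map, the entire Pareto frontier of an acyclic network with unit capacities and two source-sink pairs. The regions are determined exactly, against all codes. The main step is a general reduction from optimization over entropy vectors to two-unicast capacity.

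It follows that every algebraic number in $(0,1)$ is the fractional part of an equilibrium utility in such a market. It is also undecidable whether such a market is rational, whether its region is a polygon, and whether its region contains a given rational point.

## 1 Introduction

Eisenberg and Gale [EG59] obtained the equilibrium of a linear Fisher market by maximizing $\sum_i m_i\log u_i$, where $m_i$ is the money of agent $i$ and $u_i$ is her utility. Kelly [Kel97] used this objective to divide the capacity of a network among source-sink pairs. Jain and Vazirani [JV10] studied it over general polytopes of utilities, under the name *Eisenberg-Gale markets*.

Chakrabarty, Devanur and Vazirani [CDV06] found that two agents are special: every two-agent Eisenberg-Gale market with rational data has a rational equilibrium. Their main examples are two-commodity flow in a directed network and a broadcast market in which each of two sources codes its own message. By repeatedly doubling a network, they also showed that the two-commodity flow region can have exponentially many sides. Both examples keep the traffic of the two agents apart.

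We ask what remains of this picture when the two commodities may be coded together, in the sense of [ACLY00]. The feasible utilities are then all the rates that the network can support. Determining them is the *two-unicast problem* of network information theory.

### 1.1 The shape of the frontier

For one source-sink pair the capacity is the minimum cut, and routing capacities are always rational [CDFZ06]. Two earlier results show that coding with two sessions is harder.

- Chan and Grant [CG08] encoded entropy vectors in networks with two sessions and many sinks. They concluded that the set of achievable tuples of rates and link capacities need not be polyhedral.
- Kamath, Anantharam, Tse and Wang [KATW15] reduced the solvability of multiple-unicast networks to that of two-unicast networks. They concluded that linear codes and Shannon inequalities do not suffice for two pairs. The extension of their reduction to capacity regions is tied to the edge removal problem [WEL15].

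To our knowledge, no two-unicast network of noiseless links was known whose capacity region is not a rational polygon. We show that, up to an affine map, its frontier can be any Lipschitz convex graph that is semialgebraic over $\mathbf Q$.

The difficulty is that the usual gadgets enforce their constraints only when the cuts at both sinks are full. Along a curved frontier these cuts have slack, and a code can spend the slack on violating the constraints. We use many copies of one gadget and let all the copies share a single loss of rate. Each copy, on its own, accounts for nearly all of the slack, and this leaves almost none for violations in the other copies.

### 1.2 Optimizing over entropies

Our reduction applies to the minimum of any rational convex piecewise linear function over normalized entropy vectors. It remains to see which functions arise in this way.

The closed cone of entropy vectors is not polyhedral [Mat07], and Yashfe [Yas25] showed that membership in it is undecidable. Recent preprints show that this cone and the linear rank cone are not semialgebraic [Ent26, Rank26], and study their linear images [Univ26]. A network needs a stronger kind of description than an exact linear image. The auxiliary entropies must be bounded, and violating the constraints by $\delta$ must improve the objective by only $O(\delta)$.

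We give such a description for every discounted linear program with an infinite horizon. This lets a finite network carry out infinitely many doubling steps, which produces a parabola. We pass from the parabola to general semialgebraic curves by the method of Scheiderer [Sch21].

## 2 Definitions and Results

A *network* is a finite directed acyclic graph with unit capacities and two source-sink pairs $(s_1,t_1)$ and $(s_2,t_2)$. In a code with block length $N$ and rates $(u_1,u_2)$, source $s_a$ holds a message $M_a$ that is uniform on $\lceil 2^{Nu_a}\rceil$ values. The two messages are independent. Every edge carries $N$ bits, which may be any function of the information available at its tail.

The rates are *achievable* if there are codes with $N\to\infty$ in which each $t_a$ recovers $M_a$ with probability tending to one. The *capacity region* is the closure of the set of achievable rates.

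**Definition 2.1** *The* coding market *of a network has two agents, with moneys $m_1,m_2>0$. Its equilibrium utilities maximize $m_1\log u_1+m_2\log u_2$ over the capacity region. The market is* rational *if these utilities are rational whenever the moneys are.*

We define rationality through utilities because the region need not have finitely many constraints to price. In an Eisenberg-Gale market with rational data, rational prices give rational utilities.

**Definition 2.2** *A convex function $f:[0,1]\to\mathbf R$ with $f(0)=0$ is* realizable *if there are a network, positive integers $N_1,N_2$ and a rational $\epsilon>0$ such that the Pareto frontier of the capacity region is exactly*

$$\Big\{\big(N_1+w,\ N_2-\tfrac{11}{10}w-\epsilon f(w)\big):\ 0\le w\le 1\Big\}.$$

A function is *semialgebraic over $\mathbf Q$* if its graph is a finite Boolean combination of sets defined by polynomial inequalities with rational coefficients.

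**Theorem 2.1** *Every Lipschitz convex function $f:[0,1]\to\mathbf R$ that is semialgebraic over $\mathbf Q$ and has $f(0)=0$ is realizable.*

The condition $f(0)=0$ can always be met by subtracting a constant.

**Theorem 2.2** *For every algebraic $\alpha\in(0,1)$ there is a coding market with integer moneys in which the equilibrium utility of the first agent is an integer plus $\alpha$.*

**Theorem 2.3** *Each of the following questions about a given network is undecidable.*

1. *Does the capacity region contain a given rational point?*
2. *Is the capacity region a polygon?*
3. *Is the coding market rational?*

Theorem 2.1 follows from Theorems 2.4 and 2.6 below. Theorems 2.2 and 2.3 are proved in Section 6.

### 2.1 Entropy Programs

The *entropy vector* of $n$ finitely valued random variables lists the joint entropies $h(A)$ for $A\subseteq[n]$. Limits of entropy vectors are called *almost entropic*. They form a closed convex cone $\overline\Gamma_n$ [ZY97].

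We use the usual notation $h(A\mid B)$ and $I(A;B\mid C)$ for these vectors. A conditional entropy vector is an average of entropy vectors, so conditioning preserves almost entropic vectors. Let

$$\mathcal H_n=\{h\in\overline\Gamma_n:\ h(\{i\})\le 1\text{ for all }i\}.$$

This set is compact. Call a function *polyhedral* if it is the maximum of finitely many affine functions with rational coefficients.

**Definition 2.3** *A function $F$ on a subset of $\mathbf R^d$ is* representable *if, on that subset,*

$$F(x)=\min_{h\in\mathcal H_n} g(x,h)$$

*for some $n$ and some polyhedral $g$. The pair $(n,g)$ is an* entropy program *for $F$.*

**Observation 2.1** *Representable functions are closed under sums, maxima, positive rational multiples, rational affine substitutions, and minimization over a variable in a closed interval with rational endpoints.*

Indeed, restriction maps $\mathcal H_{n+n'}$ onto $\mathcal H_n\times\mathcal H_{n'}$, and $\mathcal H_1=[0,1]$.

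**Theorem 2.4** *Every representable $f:[0,1]\to\mathbf R$ with $f(0)=0$ is realizable. The network and the numbers $N_1,N_2,\epsilon$ can be computed from an entropy program for $f$, and every point of the frontier is approached by zero-error codes.*

The proof is in Section 3.

### 2.2 Discounted Programs

**Definition 2.4** *A* discounted program *consists of a polyhedral function $g$ on $\mathbf R^d\times\mathbf R^d$ and a rational $\beta\in(0,1)$. Its value at $x\in[0,1]^d$ is*

$$V(x)=\min\Big\{\sum_{k\ge0}\beta^k g(x_k,x_{k+1}):\ x_0=x,\ x_k\in[0,1]^d\Big\}.$$

The minimum is attained by compactness.

**Theorem 2.5** *The value function of every discounted program is representable.*

**Theorem 2.6** *Every Lipschitz convex function on $[0,1]$ that is semialgebraic over $\mathbf Q$ is representable.*

These theorems are proved in Sections 4 and 5.

## 3 From Entropy Programs to Networks

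Let $(n,g)$ be an entropy program for $f$, where $f(0)=0$. Choose a rational $\epsilon>0$ so that the coefficient of $w$ in every piece of $\epsilon g$ has absolute value at most $1/40$. For all real $w$, put

$$\psi(w)=\frac w{10}+\epsilon\min_{h\in\mathcal H_n}g(w,h)=\min_{h\in\mathcal H_n}\max_j\,(a_j\cdot h+b_jw+c_j).$$

Then $\psi(0)=0$ and every $b_j$ lies in $[1/16,1/8]$. Hence

$$\frac{w'-w}{16}\le\psi(w')-\psi(w)\le\frac{w'-w}{8}\qquad\text{for }w\le w'. \tag{1}$$

We must build a network with frontier $(N_1+w,\ N_2-w-\psi(w))$, $0\le w\le1$.

**Proof Sketch:** One edge is shared by the two agents, and the first agent takes a fraction $w$ of it. A gadget forces interference of rate at least $\psi(w)$ at the second sink. The network contains many copies of the gadget. A good code aligns their interference, so that the loss $\psi(w)$ is paid once. A code that violates the constraints of the gadget has to pay in every copy.

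### 3.1 Rule Systems

We first express $\psi$ through functional dependencies, in the spirit of [CG08].

**Definition 3.1** *A* rule system *has a finite set $\mathcal B$ of* base *variables, a finite set of* derived *variables, and finitely many rules $v\leftarrow U$. Here $v$ is a variable and $U$ is a set of other variables.*

*A* solution *over an alphabet $\Sigma$ assigns a function $\Sigma^{\mathcal B}\to\Sigma$ to each derived variable, so that in every rule the values of $U$ determine the value of $v$.*

*A $d$-approximate solution is an almost entropic vector $\tau$ on the variables such that $\tau(v)\le1$ for all $v$, $\tau(\mathcal B)\ge|\mathcal B|-d$, and $\tau(v\mid U)\le d$ for every rule.*

**Lemma 3.1** *One can construct a positive integer $K$ and a rule system, with distinct base variables $y,y'$ and derived variables $p,p'$, such that the following hold.*

*(a) Every $d$-approximate solution satisfies $\tau(p)+\psi(\tau(p'))\le1+Kd$.*

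*(b) Let $w,z\in[0,1]$ be rational, with $z>\psi(w)$. There is $q\ge2$ such that, whenever $kw$ and $kz$ are integers, the system has a solution over $\mathbf Z_q^k$ in which $p$ is the first $(1-z)k$ coordinates of $y$ and $p'$ is the first $wk$ coordinates of $y'$, both padded with zeros.*

**Proof:** A *slice* $(x,U)$ is a base variable $x$ and a set $U$ of derived variables, together with the rules $u\leftarrow\{x\}$ for $u\in U$. Its *value* is $\tau(U)$.

In a $d$-approximate solution, slices $(x_1,U_1),\dots,(x_l,U_l)$ on distinct base variables satisfy

$$\sum_t\tau(U_t)\le\tau\Big(\bigcup_tU_t\Big)+O(d). \tag{2}$$

This follows from $l-d\le\tau(\bigcup_t U_t)+\sum_t\tau(x_t\mid U_t)$ and $\tau(x_t\mid U_t)\le1-\tau(U_t)+O(d)$.

We use two operations on a slice $(x,U)$.

- *Complement.* Add a derived variable $\bar u$ with rules $\bar u\leftarrow\{x\}$ and $x\leftarrow U\cup\{\bar u\}$. The slice $(x,\{\bar u\})$ has value at least $1-\tau(U)-O(d)$.
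- *Copy.* Add a slice $(x',\{r\})$ on a new base variable. Add a derived variable $e$ with rules $u\leftarrow\{e\}$ for all $u\in U\cup\{r\}$. By (2), $\tau(U)+\tau(r)\le1+O(d)$. The result of the operation is the complement of $(x',\{r\})$, which has value at least $\tau(U)-O(d)$.

Start with the slices $(y,\{p\})$, $(y',\{p'\})$ and $(x_0,\{v_1,\dots,v_n\})$. Write $v_A=\{v_i:i\in A\}$ and $\kappa(A)=\tau(v_A)$. We will enforce

$$n\kappa(\{i\})\le1\quad\text{for all }i,\qquad \tau(p)+n\,a_j\cdot\kappa+b_j\tau(p')+c_j\le1\quad\text{for all }j. \tag{3}$$

Clear denominators, and replace each $-\kappa(A)$ by $(1-\kappa(A))-1$. Each inequality now bounds a sum of terms, with repetitions, by an integer $m$. Each term is one of $\kappa(A)$, $1-\kappa(A)$, $\tau(p)$ and $\tau(p')$. Since $\psi(0)=0$, the inequality can be satisfied with nonnegative terms, so $m\ge0$.

For every term make a new copy of the corresponding slice, using the complement of $(x_0,v_A)$ for the term $1-\kappa(A)$. Add $m$ derived variables, with rules saying that together they determine all of these copies. This completes the system.

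By (2), a $d$-approximate solution satisfies (3) up to $O(d)$. Dividing $n\kappa$ by $1+O(d)$ gives a point of $\mathcal H_n$ at distance $O(d)$ from $n\kappa$. This proves (a). All the constants can be read off the construction.

For (b), call a function on a finite set *even* if its nonempty fibres have the same size. We use the following form of the construction in [CY02]. Every almost entropic $\kappa$ with $\kappa([n])<1$ is a limit of vectors

$$A\mapsto\log|v_A(\Omega)|/\log|\Omega|, \tag{4}$$

where $v_1,\dots,v_n$ are functions on a finite set $\Omega$ and every tuple $v_A$ is even. To see this, approximate $\kappa$ by the entropy vector $H$ of a distribution with rational probabilities. Take all sequences of length $r$ with exactly that empirical distribution. The projections are even, by symmetry under permutations, and they take $2^{rH(A)+o(r)}$ values. Now multiply this set by a dummy set of size $\lceil2^{r(1-H([n]))}\rceil$.

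Let $h$ attain $\psi(w)$. A slightly shrunken $h/n$ satisfies (3) strictly, with $1-z$ and $w$ in place of $\tau(p)$ and $\tau(p')$. So some vector (4) satisfies these inequalities too. Identify $\Omega$ with $\mathbf Z_q$, apply the functions $v_i$ to each coordinate of $x_0\in\mathbf Z_q^k$, and put $Q=q^k$.

Suppose a slice is an even function with $s$ values. Let its complement be the position within the fibre, which is even with $Q/s$ values. To copy the slice, let $r$ be any even function with $Q/s$ values, and let $e$ encode the pair $(U,r)$. The copy is then even with $s$ values.

By (3), the copies made for an inequality jointly take at most $Q^m$ values. They can therefore be encoded in $m$ variables. ∎

### 3.2 The Network

We describe the network by its *signals*. A signal is a unit edge with a list of inputs. Its tail receives a unit edge from the head of every input signal, and a unit edge from $s_a$ if $M_a$ is an input. A sink receives a signal through a unit edge from its head.

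A *demand* is a pair $(x,Y)$ of a signal and a set of signals. It expresses the wish that $Y$ determine $x$.

**Blocks.** A block has one signal for each base variable and one *pad* $\pi_v$ for each derived variable $v$. These are its *source signals*, and their input is $M_1$.

For each derived $v$ the block also has a signal $c_v$, whose inputs are $\pi_v$ and the base signals of the block. There are two exceptions: the inputs of $c_p$ are only $\pi_p,y$, and those of $c_{p'}$ are only $\pi_{p'},y'$.

Put $\langle v\rangle=\{v\}$ for a base variable, $\langle v\rangle=\{\pi_v,c_v\}$ for a derived variable, and $\langle U\rangle=\bigcup_{v\in U}\langle v\rangle$. A rule $v\leftarrow U$ gives the *ordinary demand* $(v,\langle U\rangle)$ if $v$ is a base variable, and $(\pi_v,\{c_v\}\cup\langle U\rangle)$ if $v$ is derived.

**Shared signals.** Take $C=32(2K+5)+1$ blocks. Let $X_i$ be the set of source signals of block $i$. Put $X=\bigcup_iX_i$ and $X_{-i}=X\setminus X_i$. Add a signal $S$ with input $M_1$, and a signal $Z$ with inputs $S$ and $M_2$. Block $i$ has two *special demands*, written in terms of its own signals:

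$$(y,\ \langle p\rangle\cup X_{-i})\qquad\text{and}\qquad(y',\ \langle p'\rangle\cup X_{-i}\cup\{S\}).$$

**Checks.** List every demand $C$ times. Each entry $j$ of the list is a *check* $(x_j,Y_j)$.

For $x\in X$, let $j_1,\dots,j_l$ be the checks with $x_j=x$. Build a chain of signals $x,B_{j_1},\dots,B_{j_l},\hat x$, in which each new signal has the preceding signal and $M_2$ as inputs. For every check $j$, add a signal $T_j$ with inputs $B_j$ and $Y_j$. This use of butterflies to enforce demands follows [KATW15].

**Sinks.** Sink $t_1$ receives $\hat X=(\hat x)_{x\in X}$ and $Z$. Sink $t_2$ receives $T=(T_j)_j$ and $Z$. Let $N_1=|X|$, and let $N_2$ be the number of checks plus one.

**Lemma 3.2** *For every $w\in[0,1]$, the point $(N_1+w,\ N_2-w-\psi(w))$ is a limit of rates of zero-error codes.*

**Lemma 3.3** *Every achievable pair satisfies $N_1+N_2-u_1-u_2\ge\psi(u_1-N_1)$.*

**Proof of Theorem 2.4** The cuts at the sinks give $u_1\le N_1+1$ and $u_2\le N_2$. With Lemma 3.3, they show that every point of the region is dominated by a point of the curve in Lemma 3.2. The curve lies in the region and is strictly decreasing, so it is the Pareto frontier. ∎

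### 3.3 Proof of Lemma 3.2

By (1), $0\le\psi\le1/8$ on $[0,1]$. It therefore suffices to approach $(N_1+w,\ N_2-w-z)$ for rational $w,z\in[0,1]$ with $z>\psi(w)$. Use the solution of Lemma 3.1(b), and let every edge carry an element of $\mathbf Z_q^k$.

The message $M_1$ consists of the values of $X$ and a word $W$ of length $wk$. The message $M_2$ consists of a word $F$ of length $(1-w)k$ and an element $V_j\in\mathbf Z_q^k$ for every check. For one check $j_0$ that comes from a special demand for $y$, we fix the last $zk$ coordinates of $V_{j_0}$ to be zero.

Let $\zeta_i$ be the last $zk$ coordinates of $y$ in block $i$, and let $\zeta_i'$ be the last $(1-w)k$ coordinates of $y'$ in block $i$. Send

$$c_v=\pi_v+v,\qquad S=\Big(W,\sum_i\zeta'_i\Big),\qquad Z=(W,F),\qquad B_j=x_j+V_j,\qquad\hat x=x.$$

Each step of a chain needs only one symbol from $s_2$. Sink $t_1$ recovers $M_1$.

For an ordinary demand, and for a special demand for $y'$, the set $Y_j$ determines $x_j$. Send $T_j=B_j-x_j=V_j$.

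For the special demand for $y$ in block $i$, the set $Y_j$ determines the first $(1-z)k$ coordinates of $y$ and the sum $\sum_{i'\ne i}\zeta_{i'}$. So we can send $T_j=V_j+(0,D)$, where $D=\sum_{i'}\zeta_{i'}$.

The interference $D$ is the same in all blocks, as in interference alignment [CJ08]. Sink $t_2$ reads $D$ from $T_{j_0}$ and then recovers $M_2$. The rates tend to the required pair as $k\to\infty$. ∎

### 3.4 Proof of Lemma 3.3

Take codes whose error tends to zero. Divide the joint entropies of the messages and signals by the block length, and pass to a convergent subsequence. The limit $h$ is almost entropic.

Say that $U$ *determines* $U'$ if $h(U'\mid U)=0$. We have $h(M_a)=u_a$ and $I(M_1;M_2)=0$. Every signal has entropy at most one and is determined by its inputs. By Fano's inequality, $(\hat X,Z)$ determines $M_1$ and $(T,Z)$ determines $M_2$.

Let $\rho(\cdot)=h(\cdot\mid T,Z)=h(\cdot\mid T,Z,M_2)$. Define

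$$w=h(Z\mid M_2),\qquad\Delta=N_1+w-u_1,\qquad\Lambda=N_1+N_2-u_1-u_2,$$

$$\theta=N_2-h(T,Z),\qquad e_x=1-h(\hat x\mid M_2),\qquad\delta(E)=|E|-\rho(E)\quad\text{for }E\subseteq X.$$

The quantities on the second line are nonnegative. The function $\delta$ is monotone, and it is superadditive on disjoint sets. For a set $Y$ of signals, let

$$\lambda(Y)=I(Y;T\mid Z,M_2)=h(Y\mid Z,M_2)-\rho(Y)\ge0.$$

**Claim 1** *$\sum_xe_x\le\Delta$, $\ I(M_1;M_2\mid Z)\le\Delta$, and $\Lambda=\theta+\delta(X)$.*

**Proof:** The first part follows from $u_1=h(\hat X,Z\mid M_2)\le w+\sum_x(1-e_x)$.

For the second, $u_1=I(M_1;\hat X,Z)\le N_1+I(M_1;Z)$. By independence of the messages, $I(M_1;M_2\mid Z)=w-I(M_1;Z)$.

For the third, $(X,T,Z)$ determines both messages. Hence $u_1+u_2=h(T,Z)+\rho(X)$. ∎

**Claim 2** *Every demand $(x,Y)$ satisfies $\rho(x\mid Y)\le e_x+(\theta+\Delta+\lambda(Y))/C$.*

**Proof:** Let $j$ be one of its $C$ checks. Given $M_2$, the signal $x$ determines $B_j$, and $B_j$ determines $\hat x$. So $h(x\mid B_j,M_2)\le e_x$. Since $(B_j,Y)$ determines $T_j$,

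$$\rho(x\mid Y)\le e_x+h(B_j\mid T_j,Y,Z)\le e_x+1-h(T_j\mid Y,Z).$$

Sum over these $C$ checks, and add the nonnegative terms $1-h(T_j\mid Y,Z)$ for all the other checks. This gives

$$C\big(\rho(x\mid Y)-e_x\big)\le N_2-1-h(T\mid Y,Z)\le\theta+I(T;Y\mid Z).$$

Finally, $I(T;Y\mid Z)\le I(M_2;Y\mid Z)+\lambda(Y)\le\Delta+\lambda(Y)$, because $M_1$ determines $Y$. ∎

Define the *defect* of block $i$ as

$$d_i=\delta(X_i)+\sum_{x\in X_i}e_x+\frac{\theta+\Delta}{C}.$$

Fix a block $i$ of least defect, and write $d=d_i$. From now on $y,y',p,p'$ refer to this block. Put

$$z^*=2-h(\langle p\rangle),\qquad w^*=h(\langle p'\rangle)-1,\qquad E=\{y,\pi_p\}.$$

**Claim 3** *$z^*\ge\psi(w^*)-(2K+3)d$.*

**Proof:** For an ordinary demand $(x,Y)$ of the block, $X_i$ determines $Y$. Thus $\lambda(Y)\le\delta(X_i)$, and Claim 2 gives $\rho(x\mid Y)\le d$.

Let $\Pi$ be the set of pads of the block, and put $\tau(U)=\rho(\langle U\rangle\mid\Pi)$. Then $\tau$ is almost entropic, $\tau(v)\le1$, and $\tau(\mathcal B)\ge|\mathcal B|-d$. A rule $v\leftarrow U$ for a base variable has $\tau(v\mid U)\le d$.

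If $v$ is derived, then $X_i\setminus\{\pi_v\}$ determines $\langle U\rangle$, so $\rho(\pi_v\mid\langle U\rangle)\ge1-d$. Therefore

$$\tau(v\mid U)\le\rho(c_v\mid\pi_v,\langle U\rangle)=\rho(c_v\mid\langle U\rangle)+\rho(\pi_v\mid c_v,\langle U\rangle)-\rho(\pi_v\mid\langle U\rangle)\le2d.$$

So $\tau$ is a $2d$-approximate solution.

Next, $h(\langle p\rangle)-\rho(\langle p\rangle)\le I(X_i;T,Z)\le d$. Since $E$ determines $\langle p\rangle$, we also have

$$\rho(\langle p\rangle)-\tau(p)\le\rho(E)+\rho(\Pi)-\rho(E\cup\Pi)\le1+d.$$

Thus $\tau(p)\ge1-z^*-2d$. In the same way, $\tau(p')\ge w^*-2d$. Now apply Lemma 3.1(a) and (1). ∎

Let $r=\rho(y\mid\langle p\rangle,X_{-i})$ and $\eta=\Lambda-z^*+r$. The number $\eta$ measures the loss of rate that block $i$ does not explain.

**Claim 4** *$\theta+\delta(X\setminus E)\le\eta$, $\ (C-1)d\le\eta+2\Delta$, and $r\le d+\eta/2$.*

**Proof:** The set $\langle p\rangle$ contains $\pi_p$, so

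$$\rho(X)\le\rho(X\setminus E)+h(\langle p\rangle)+r.$$

This says that $\delta(X\setminus E)\le\delta(X)-z^*+r$. Claim 1 now gives the first part. In particular, $\eta\ge0$.

By the choice of $i$ and Claim 1,

$$(C-1)d\le\sum_{i'\ne i}d_{i'}\le\delta(X_{-i})+\theta+2\Delta\le\eta+2\Delta.$$

Let $Y=\langle p\rangle\cup X_{-i}$. Then $h(Y)\le2-z^*+|X_{-i}|$ and $\rho(X)\le\rho(Y)+r+|X_i|-2$. Hence $\lambda(Y)\le\delta(X)-z^*+r\le\eta$. Claim 2 gives $r\le d+\eta/C$. ∎

**Claim 5** *$w^*\ge w-2\eta-2d$.*

**Proof:** We may assume $w^*<w$. Let $Y'=\langle p'\rangle\cup X_{-i}\cup\{S\}$ and $r'=\rho(y'\mid Y')$.

The set $Y'\cup\{y'\}$ contains $|X_{-i}|+2$ members of $X\setminus E$. By Claim 4,

$$\rho(Y')+r'\ge|X_{-i}|+2-\eta.$$

Since $(S,M_2)$ determines $Z$, we have $h(S\mid Z,M_2)\le1-w$. So

$$h(Y'\mid Z,M_2)\le(1+w^*)+|X_{-i}|+(1-w).$$

Subtracting gives $0\le\lambda(Y')\le w^*-w+\eta+r'$.

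By Claim 2, $r'\le d+(\eta+r')/2$, and so $r'\le2d+\eta$. It follows that $w-w^*\le\eta+r'\le2\eta+2d$. ∎

We now combine Claims 3, 4 and 5 with (1) and the choice of $C$:

$$\begin{aligned}
\Lambda=z^*+\eta-r&\ge\psi(w^*)+\frac\eta2-(2K+4)d\\
&\ge\psi(w)+\frac\eta4-(2K+5)d\\
&\ge\psi(w)+\frac\eta4-\frac{\eta+2\Delta}{32}\\
&\ge\psi(w)-\frac\Delta{16}\ \ge\ \psi(w-\Delta).
\end{aligned}$$

Since $w-\Delta=u_1-N_1$, this proves Lemma 3.3. ∎

## 4 Representing Discounted Programs

In this section we prove Theorem 2.5. All implied constants depend only on the discounted program.

**Proof Sketch:** We store an infinite sequence of nonnegative numbers as the densities of the Jordan blocks of a nilpotent map. A single isomorphism between direct sums then imposes a linear equation at every index. For arbitrary random variables, the powers of the map are replaced by the steps of a stationary Markov chain. The errors grow linearly with the number of steps, and the discount makes them summable.

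### 4.1 A Stationary Linear System

Fix a rational $\gamma\in(\beta,1)$.

**Lemma 4.1** *There is a finite index set $\mathcal I\supseteq\{\mathrm{one},\mathrm{val},1,\dots,d\}$ and a finite list of equations*

$$\sum_{(i,e)\in P}\mu_i(k+e)=\sum_{(i,e)\in P'}\mu_i(k+e)\qquad\text{for all }k\ge0, \tag{5}$$

*where $P,P'$ are finite multisets in $\mathcal I\times\{0,1\}$, with the following properties. After a rational constant has been added to $g$, for every $x\in[0,1]^d$:*

*(a) There is a nonnegative solution with $\mu_i(k)=O(\gamma^k)$ and $\mu_{\mathrm{val}}(0)=V(x)$ that satisfies*

$$\mu_{\mathrm{one}}(0)=1,\qquad(\mu_1(0),\dots,\mu_d(0))=x. \tag{6}$$

*(b) Suppose real sequences satisfy (6) within $\delta$, and satisfy (5) and nonnegativity at each $k$ within $(k+1)\delta$. Then $\mu_{\mathrm{val}}(0)\ge V(x)-O(\delta)$.*

**Proof:** Add a constant so that $g\ge0$ on the unit cube. Consider nonnegative sequences $o_k,v_k\in\mathbf R$ and $x_k\in\mathbf R^d$ with

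$$o_{k+1}=o_k,\qquad x_k\le o_k\mathbf 1,\qquad v_k\ge a\cdot x_k+a'\cdot x_{k+1}+c\,o_k+\beta v_{k+1}.$$

There is one inequality of the last kind for each piece $a\cdot x+a'\cdot x'+c$ of $g$.

Introduce nonnegative slack sequences. Let the $\mu_i(k)$ be all these sequences multiplied by $\gamma^k$, with "one" standing for $o$ and "val" for $v$. Clearing denominators and moving negative terms across gives the form (5).

For (a), take an optimal trajectory, with $o_k=1$ and $v_k=V(x_k)$.

For (b), put $E_k=\delta(k+1)\gamma^{-k}$. The original constraints at time $k$ hold within $O(E_k)$. Hence $|o_k-1|=O(E_k)$, and $x_k$ is within $O(E_k)$ of a point $\bar x_k\in[0,1]^d$. We may take $\bar x_0=x$. Therefore

$$v_k\ge g(\bar x_k,\bar x_{k+1})+\beta v_{k+1}-O(E_k),\qquad v_k\ge-O(E_k).$$

Multiply the first inequality by $\beta^k$ and sum. Since $\beta<\gamma$, we have $\sum_k\beta^kE_k=O(\delta)$, and the second inequality gives $\liminf\beta^kv_k\ge0$. So $v_0\ge V(x)-O(\delta)$. ∎

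Adding the constant shifts $V$ by a rational number, which does not affect representability.

### 4.2 The Entropy Program

We introduce a finite set of names, called *tracks*. There are tracks $[i,0]$ and $[i,1]$ for every $i\in\mathcal I$. For every occurrence $o$ of a pair $(i,e)$ in an equation (5), there are two more tracks $q_o$ and $q_o'$. We call the following pairs of lists *matched*:

- $([i,e],q_o')$ and $(q_o,q_o')$, for every occurrence $o$ of $(i,e)$;
- $(q_o)_{o\in P}$ and $(q_o)_{o\in P'}$, for every equation.

For $t\in\{0,1\}$, the program has a variable $q^t$ for every track $q$, and one more variable $\ell^t$. Let $s^t$ be the tuple of all the $q^t$. We impose the following linear equations on $h$, for both values of $t$.

- **(C1)** $I(s^t;\ell^t)=0$.
- **(C2)** $h(q^{1-t}\mid q^t,\ell^t)=0$ for every track $q$.
- **(C3)** $h([i,1]^t\mid[i,0]^{1-t},\ell^t)=h([i,0]^{1-t}\mid[i,1]^t,\ell^t)=0$ for every $i$.
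- **(C4)** For matched lists $\mathcal K,\mathcal L$, the five numbers $\sum_{q\in\mathcal K}h(q^t)$, $\sum_{q\in\mathcal L}h(q^t)$, $h(\mathcal K^t)$, $h(\mathcal L^t)$ and $h(\mathcal K^t,\mathcal L^t)$ are equal.

Define the linear forms

$$r_q(0)=\tfrac12\sum_th(q^t),\qquad r_q(1)=\tfrac12\sum_th(q^{1-t}\mid\ell^t),$$

$$\nu_i(h)=r_{[i,0]}(0)-2r_{[i,0]}(1)+r_{[i,1]}(1).$$

The last condition is

- **(C5)** $\nu_{\mathrm{one}}(h)=1$ and $(\nu_1(h),\dots,\nu_d(h))=x$.

Let $\delta(x,h)$ be the largest absolute violation of (C1)–(C5). This function is polyhedral.

**Lemma 4.2** *For every $x\in[0,1]^d$ there is an almost entropic $h$, with entries $O(1)$, such that $\delta(x,h)=0$ and $\nu_{\mathrm{val}}(h)=V(x)$.*

**Proof:** By a *module* we mean a finite vector space over $\mathbf F_2$ with a nilpotent map, always written $J$. Take the solution in Lemma 4.1(a) and a large integer $N$.

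Let $U_{i,0}$ be the module with $\lfloor N\mu_i(k)\rfloor$ Jordan blocks of size $k+1$, for each $k\ge0$. It has dimension $O(N)$, and its blocks have size $O(\log N)$. The module $U_{i,1}=JU_{i,0}$ has $\lfloor N\mu_i(k+1)\rfloor$ blocks of size $k+1$.

Consider an equation (5). The modules $\bigoplus_PU_{i,e}$ and $\bigoplus_{P'}U_{i,e}$ have the same number of blocks of each size, up to $O(1)$. Delete the surplus blocks. For each occurrence $o$ of $(i,e)$, this leaves a summand $U_o\subseteq U_{i,e}$ of codimension $O(\log^2N)$. The modules $\bigoplus_PU_o$ and $\bigoplus_{P'}U_o$ are now isomorphic. Identify them, and call the result the module of the equation.

Let $U$ be the direct sum of all the $U_{i,0}$ and the modules of all the equations. Each track defines a linear map on $U$ that commutes with $J$:

- $[i,0]$ is the projection to $U_{i,0}$, and $[i,1]=J\circ[i,0]$;
- $q_o$ is the projection to the summand $U_o$ of the module of its equation;
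- $q_o'=[i,e]+q_o$, with values in $U_{i,e}$.

Let $u^0,u^1$ be independent and uniform in $U$. Put $q^t=q(u^t)$ and $\ell^t=u^{1-t}-Ju^t$. This is the von Staudt encoding of a linear map, also used in [Li22, Yas25].

Conditions (C1)–(C3) hold exactly, and (C4) holds within $O(\log^2N)$. On $U_{i,0}$ we have

$$\nu_i=\dim U_{i,0}-2\operatorname{rank}J+\operatorname{rank}J^2=\lfloor N\mu_i(0)\rfloor.$$

Divide the entropy vector by $N$ and take a limit point. ∎

**Lemma 4.3** *For every $x\in[0,1]^d$ and every almost entropic $h$, we have $\nu_{\mathrm{val}}(h)\ge V(x)-O(\delta(x,h))$.*

**Proof:** By continuity we may assume that $h$ is the entropy vector of random variables. Write $\delta=\delta(x,h)$. Let tildes denote an independent copy of all the variables, and put

$$S_0=(s^0,\tilde s^1),\qquad L_0=(\ell^0,\tilde\ell^1),\qquad S_1=(\tilde s^0,s^1).$$

The variables $S_0$ and $S_1$ have the same distribution. We can therefore extend them to a stationary process $S_0,L_0,S_1,L_1,\dots$, drawing $(L_k,S_{k+1})$ from its conditional law given $S_k$, independently of the past. This iterates the copy construction of [ZY98], as in [Mat07].

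Let $q_k$ be the pair of $q$-coordinates of $S_k$. In this proof, $H$ and $I$ denote one half of the entropy and mutual information of the process. With this normalization, each step of the process satisfies (C1)–(C4) within $\delta$. Define

$$r_q(k)=H(q_k\mid L_{<k}),\qquad L_{<k}=(L_0,\dots,L_{k-1}).$$

This agrees with the earlier definition for $k=0,1$. The Markov property gives

$$I(q_k;L_k\mid L_{<k})\le I(S_k;L_k)\le\delta. \tag{7}$$

It also gives $I(S_0;L_{<k})\le I(S_0;L_0)+I(S_1;L_1,\dots,L_{k-1})$. By induction,

$$I(S_0;L_{<k})\le k\delta. \tag{8}$$

We derive three properties of the sequences $r_q$.

*Shift.* By (7) and (C3), $r_{[i,1]}(k)=r_{[i,0]}(k+1)+O(\delta)$.

*Convexity.* By (7) and (C2),

$$r_q(k)-r_q(k+1)=H(q_k\mid q_{k+1},L_0,\dots,L_k)+O(\delta).$$

By stationarity, the entropy on the right equals $H(q_{k+1}\mid q_{k+2},L_1,\dots,L_{k+1})$. Conditioning also on $L_0$ can only decrease it. Hence

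$$r_q(k)-2r_q(k+1)+r_q(k+2)\ge-O(\delta).$$

*Additivity.* Let $\mathcal K$ be a list in a matched pair. The quantity $\sum_{q\in\mathcal K}r_q(k)-H(\mathcal K_k\mid L_{<k})$ is a conditional total correlation. It is nonnegative, and by data processing it does not decrease when each $q_k$ is replaced by $(q_0,q_k)$. By (C2), $H(q_k\mid q_0,L_{<k})\le k\delta$. So the quantity is at most

$$\sum_{q\in\mathcal K}\big(H(q_0)+k\delta\big)-H(\mathcal K_0\mid L_{<k})=O((k+1)\delta),$$

by (C4) and (8). Matched lists also determine each other within $\delta$, by (C4). It follows that

$$\sum_{q\in\mathcal K}r_q(k)=\sum_{q\in\mathcal L}r_q(k)+O((k+1)\delta)$$

for all matched $\mathcal K,\mathcal L$.

Apply additivity to the two kinds of matched pairs, and use the shift property. This shows that the sequences $r_{[i,0]}$ satisfy (5) within $O((k+1)\delta)$. So do their second differences

$$\mu_i(k)=r_{[i,0]}(k)-2r_{[i,0]}(k+1)+r_{[i,0]}(k+2).$$

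By convexity, $\mu_i(k)\ge-O(\delta)$. By the shift property, $\mu_i(0)=\nu_i(h)+O(\delta)$. The lemma now follows from (C5) and Lemma 4.1(b). ∎

**Proof of Theorem 2.5** Let $n$ be the number of variables. By Lemmas 4.2 and 4.3, for sufficiently large integers $b$ and $K$,

$$V(x)=\min_{h\in\mathcal H_n}\big(\nu_{\mathrm{val}}(bh)+K\delta(x,bh)\big)\qquad\text{for all }x\in[0,1]^d.\qquad∎$$

## 5 Representing Semialgebraic Functions

We first obtain two building blocks from discounted programs. The first comes from repeated folding, as in [BN01] and in the doubling operation of [CDV06].

**Lemma 5.1** *The function $G(x,s)=\max_{0\le\lambda\le1}(2\lambda x-\lambda^2s)$ is representable on $[0,1]^2$.*

**Proof:** Substituting $\lambda=(1\pm\lambda')/2$, with $0\le\lambda'\le1$, gives

$$G(x,s)=x-\tfrac s4+\tfrac14G(|2x-s|,s).$$

Let $V$ be the value of the discounted program with $\beta=1/4$ and

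$$g\big((x,s),(x',s')\big)=x-\tfrac s4+\max(0,|2x-s|-x')+|s-s'|.$$

The function $G$ is nondecreasing and 2-Lipschitz in $x$, and it is 1-Lipschitz in $s$. So $G(x,s)\le g+G(x',s')/4$. Iterating gives $G\le V$.

If $x\le s$, the orbit of $(x,s)\mapsto(|2x-s|,s)$ stays in the square, and it shows that $V(x,s)=G(x,s)$. If $x\ge s$, then $G(x,s)=G(s,s)+2(x-s)$. Hence

$$G(x,s)=\min_{0\le x'\le1}\big(V(x',s)+2|x-x'|\big).$$

Now use Theorem 2.5 and Observation 2.1. ∎

**Lemma 5.2** *Every affine function with real algebraic coefficients is representable on every bounded box.*

**Proof:** It suffices to represent $\xi\mapsto\alpha\xi$, where $\alpha$ has degree $m\ge2$. The field $\mathbf Q(\alpha)$ is dense in $\mathbf Q(\alpha)\otimes\mathbf R$. So it contains a number $\vartheta$ with $|\vartheta|<1$ whose images under all the other embeddings have modulus greater than 2.

Let $v=(1,\alpha,\dots,\alpha^{m-1})$, and let $A$ be the rational matrix with $Av=\vartheta v$. The conjugates of $v$ form an eigenbasis of $A$.

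Consider the discounted program with $\beta=1/2$ and $g(x,x')=\|x'-Ax\|_1$. After a rational change of coordinates, we may take its states in a large cube centered at 0. Its value $V$ vanishes on the multiples of $v$ in the cube.

Let $\phi$ be the coordinate functional of any other vector of the eigenbasis, with eigenvalue $\vartheta'$. Every bounded trajectory satisfies

$$\phi(x_0)=-\sum_{k\ge0}(\vartheta')^{-k-1}\phi(x_{k+1}-Ax_k).$$

Hence $|\phi|=O(V)$. The form $\xi_2-\alpha\xi_1$ vanishes at $v$, so it is a linear combination of these functionals. For a large integer $K$ we get

$$\alpha\xi_1=\min_{\xi_2,\dots,\xi_m}\big(\xi_2+KV(\xi_1,\dots,\xi_m)\big),$$

whenever $\xi_1v$ lies in the cube. ∎

Now let $f$ be as in Theorem 2.6. The next lemma writes the gap between $f$ and its tangents as a sum of squares of a special form. The idea and the method are Scheiderer's [Sch21]. We give a proof because we need all the factors to be bounded.

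**Lemma 5.3** *Let $x_0\in[0,1]$, and choose a side of $x_0$ within $[0,1]$. On that side there is a nondegenerate interval $I$ with endpoint $x_0$, parametrized as $x(t)$ for $0\le t\le t_0$, with the following property. If $T_t$ is the affine function tangent to $f|_I$ at $x(t)$, then*

$$f(x(s))-T_t(x(s))=\sum_{j=1}^mp_j(s)\,q_j(t)\,\big(g_j(s)-g_j(t)\big)^2\qquad\text{for }0\le s,t\le t_0. \tag{9}$$

*Here $p_j$ and $g_j$ take values in $[0,1]$, and $q_j$ is nonnegative and bounded.*

**Proof:** The statement is unaffected by translating or reflecting the argument, or by subtracting an affine function from $f$. The one-sided derivative at $x_0$ is finite. So we may assume that $x_0=0$, that $I$ lies to its right, and that $f(0)=f'(0+)=0$.

By Puiseux's theorem, there is an integer $a\ge1$ such that $F(t)=f(t^a)$ is a convergent power series, algebraic over $\mathbf R(t)$. Take $x(t)=t^a$. If $F=0$, the empty sum will do. Otherwise $F=ct^b+\cdots$, with $b>a$ and $c>0$. The left side of (9) is

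$$R(s,t)=F(s)-F(t)-\frac{F'(t)}{at^{a-1}}(s^a-t^a).$$

Put $D=b-2$. Call a power series in $s,t$ *positive* if its lowest homogeneous part has degree $D$ and all $D+1$ coefficients of that part are positive.

The series $R/(s-t)^2$ is positive. Indeed, for $1\le i\le b-1$ its coefficient of $s^{b-1-i}t^{i-1}$ is

$$c\Big(i-\frac ba\max(0,i-b+a)\Big)>0.$$

*Step 1: a nonsingular equation.* Let $P(t,Y)$ be an irreducible polynomial with $P(t,F)=0$, and let $\nu$ be the order of vanishing of $P_Y(t,F(t))$. Write $F=F_0+t^\nu g$, where $F_0$ is the Taylor polynomial of degree $\nu$ and $g(0)=0$. Taylor expansion shows that

$$\tilde P(t,Y)=t^{-2\nu}P(t,F_0+t^\nu Y)$$

is a polynomial, with $\tilde P(t,g(t))=0$ and $\tilde P_Y(0,0)\ne0$.

*Step 2: four squares.* Let $\mathcal A$ be the ring of finite sums of products $p(s)q(t)$ of convergent power series. Put $\sigma=s-t$ and $\omega=g(s)-g(t)$. Let $\mathcal J$ be the ideal of $\mathcal A$ generated by $\sigma$ and $\omega$.

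Expand the identity $\tilde P(s,g(s))=0$ around $(t,g(t))$. Since $\tilde P_Y(t,g(t))$ is a unit, we obtain $\omega\equiv g'(t)\sigma\pmod{\mathcal J^2}$. Both $F$ and $t^a$ are polynomials in $t$ and $g$, so it follows that $R\in\mathcal J^2$.

The same congruence gives $\mathcal J^k\subseteq(\sigma^2)+\mathcal J^{k+1}$ for $k\ge2$. Therefore $\mathcal J^2\subseteq(\sigma^2)+\mathcal J^{D+3}$. Put $\Phi=\kappa(s+t)^D$, for a small $\kappa>0$. We can then write

$$R-\Phi(\sigma^2+\omega^2)=e_0\sigma^2+e_1\sigma\omega+e_2\omega^2,\qquad e_0\in\mathcal A,\quad e_1,e_2\in\mathcal J^{D+1}.$$

The series $e_1,e_2$ vanish to order at least $D+1$, and $\omega/\sigma$ is a power series. Dividing by $\sigma^2$ shows that $e_0$ is positive when $\kappa$ is small enough. Thus

$$R=\Big(e_0+\frac\Phi2\Big)\sigma^2+\Big(\frac\Phi2+e_2\Big)\omega^2+\frac{\Phi+e_1}4(\sigma+\omega)^2+\frac{\Phi-e_1}4(\sigma-\omega)^2,$$

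and all four coefficients are positive elements of $\mathcal A$.

*Step 3: separating the coefficients.* Take a positive element of $\mathcal A$. Split each of its one-variable factors into the Taylor polynomial of degree $D$ and a remainder. The element becomes its lowest homogeneous part plus finitely many terms $s^it^jp(s)q(t)$, with $i+j=D$ and $p(0)q(0)=0$.

Distribute the lowest part among these terms. We get a finite sum of expressions $s^it^j(\eta^2+p(s)q(t))$ with $\eta>0$, where $p=0$ is allowed. After moving a constant factor between $p$ and $q$ and shrinking $t_0$, we have $|p|,|q|\le\eta$ on $[0,t_0]$. Then

$$\eta^2+pq=\tfrac12(\eta+p)(\eta+q)+\tfrac12(\eta-p)(\eta-q)$$

is a sum of products of nonnegative functions of $s$ and of $t$.

This gives (9), with each $g_j$ equal to one of $t$, $g$ and $t\pm g$. Add $1/2$ to each $g_j$, shrink $t_0$ again, and move constant factors from $p_j$ to $q_j$. The functions then have the stated ranges. ∎

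**Proof of Theorem 2.6** By compactness, finitely many of the intervals in Lemma 5.3 cover $[0,1]$. Fix one of them, $I$. In a space with coordinates $\xi$, $y$ and $(A_j,B_j,C_j)_{j\le m}$, consider the curve

$$\xi=x(s),\qquad y=f(x(s)),\qquad(A_j,B_j,C_j)=p_j(s)\big(1,\ g_j(s),\ g_j(s)^2\big).$$

It lies in a rational box in which $A_j,B_j,C_j$ range over $[0,1]$. Let $\phi_1=\dots=\phi_l=0$ be affine equations for its affine hull. Define

$$\Psi=\sum_i|\phi_i|+\sum_j\max\big(0,\ G(B_j,A_j)-C_j\big).$$

The function $\Psi$ vanishes on the curve. By (9), for each $t$ so does the affine function

$$y-T_t(\xi)-\sum_jq_j(t)\big(C_j-2g_j(t)B_j+g_j(t)^2A_j\big).$$

Its coefficients are bounded in $t$, so its absolute value is $O(\sum_i|\phi_i|)$, uniformly in $t$. Also, each bracket in the sum is at least $C_j-G(B_j,A_j)$. So there is an integer $K$ such that

$$y+K\Psi\ge T_t(\xi)\qquad\text{on the box, for all }t. \tag{10}$$

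Let $\lambda_-$ and $\lambda_+$ be the slopes of $f|_I$ at the left and right endpoints of $I$. For $x\in[0,1]$, put

$$f_I(x)=\min\Big(y+K\Psi+\max\big(\lambda_-(x-\xi),\ \lambda_+(x-\xi)\big)\Big),$$

where the minimum is over the box.

The slope of $T_t$ lies in $[\lambda_-,\lambda_+]$, so (10) gives $f_I\ge T_t$ for every $t$. Hence $f_I\ge f$ on $I$. Conversely, take the point of the curve whose $\xi$ is nearest to $x$. By convexity it shows that $f_I(x)\le f(x)$ for every $x\in[0,1]$. Therefore

$$f=\max_If_I\qquad\text{on }[0,1]. \tag{11}$$

The right side of (11) involves finitely many real constants, namely the slopes $\lambda_\pm$ and the coefficients of the $\phi_i$. Regard these as unknowns. Since $f$ and $G$ are semialgebraic over $\mathbf Q$, the identity (11) is a first-order condition on the unknowns, with rational coefficients. It has a real solution. By the Tarski-Seidenberg transfer principle [BCR98], it has a real algebraic solution.

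With this choice of constants, the right side of (11) is representable by Lemmas 5.1 and 5.2 and Observation 2.1. ∎

## 6 Irrationality and Undecidability

A point $u>0$ of the capacity region is the equilibrium exactly when the line through $u$ with normal $(m_1/u_1,m_2/u_2)$ supports the region.

**Proof of Theorem 2.2** Apply Theorem 2.1 to $f(w)=\max(0,w-\alpha)$. The frontier has a corner at $u=(N_1+\alpha,\ N_2-\frac{11}{10}\alpha)$. This corner is the equilibrium whenever

$$\frac{11}{10}\le\frac{m_1u_2}{m_2u_1}\le\frac{11}{10}+\epsilon.$$

Some positive integers $m_1,m_2$ satisfy these inequalities. ∎

**Proof of Theorem 2.3** Yashfe [Yas25, Theorem 1] proved that no algorithm decides, given $n$ and an integer vector $v$, whether $v\in\overline\Gamma_n$. Given $v$, let $b$ be a positive integer with $b\ge\|v\|_\infty$, and put

$$\alpha=\min_{h\in\mathcal H_n}\|h-v/b\|_\infty.$$

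Then $0\le\alpha\le1$, and $\alpha=0$ if and only if $v\in\overline\Gamma_n$.

Fix once and for all an entropy program for $\sqrt2\,(w^2-1)$ on $[0,1]$, which exists by Theorem 2.6. From $v$ we can then compute an entropy program for

$$f(w)=\max\big(0,\ \sqrt2\,(w^2-1)+\alpha\big).$$

Since $f(0)=0$, Theorem 2.4 computes a network that realizes $f$. Let $u^*=(N_1+1,\ N_2-\frac{11}{10})$.

Suppose $\alpha=0$. Then $f=0$, so the region is a rational polygon and contains $u^*$. The market is rational, because two-agent Eisenberg-Gale markets are rational [CDV06, Theorem 2.1].

Suppose $\alpha>0$. Then $f(1)>0$, so $u^*$ is outside the region. The frontier contains a parabolic arc, so the region is not a polygon.

The arc has at most one rational point. Two such points, with parameters $w\ne w'$, would make $\sqrt2\,(w^2-w'^2)$ a nonzero rational number with $w,w'$ rational. On the other hand, an interior point of the arc is the equilibrium for the money ratio

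$$\frac{m_1}{m_2}=\frac{u_1}{u_2}\Big(\frac{11}{10}+\epsilon f'(w)\Big).$$

This ratio is continuous and strictly increasing in $w$, so it takes infinitely many rational values. Hence the market is not rational.

An algorithm for any of the three questions would therefore decide whether $v\in\overline\Gamma_n$. ∎

## 7 Discussion

The rationality theorem of [CDV06] rests on the feasible region being a rational polygon. Once the two agents may code jointly, their number no longer restricts the algebraic complexity of the frontier or of the equilibrium. Three questions remain.

1. Theorem 2.3 concerns exact questions and does not rule out approximation. Can the capacity region of a two-unicast network be approximated to any given accuracy? Let $\alpha\in[0,1]$ be the minimum of a rational affine function over $\mathcal H_n$. Applying Theorem 2.4 to $\max(0,w-1+\alpha)$ shows that such an algorithm would also approximate $\alpha$. The computability of the support function of the normalized entropy region is left open in [Univ26].

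2. Our frontiers are translated and sheared so that their slopes are close to $-11/10$. Which convex sets are two-unicast capacity regions without any change of coordinates?

3. We have shown that the representable functions include the semialgebraic functions of Theorem 2.6 and the values of discounted programs, but we have not characterized them. Is $e^w$ representable on $[0,1]$?
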